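# Slight Perturbation of Condition Embeddings Acts as Guidance with an Oscillating Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional embedding perturbation (CEP) trains a diffusion model (DM) on noisy condition embeddings and then samples with clean ones. In high dimension, the clean embedding is far from every input seen in training. We ask what the model computes there, and we answer this for conditioning networks in the kernel regime. With $m$ one-hot classes, the trained denoiser applies guidance on its own. For training times between $m^k$ and $m^{k+1}$, its guidance scale converges to an explicit number $s_k$. We prove that $s_0>1$, although the linear and the Bayes-optimal denoisers both have scale below one. The later scales oscillate, and we find their exact exponential rate and the sharp noise threshold for divergence. For deep ReLU networks the threshold is zero: at every relative noise level $\gamma>0$,
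$$s_k=(-1)^k\big(\gamma+\sqrt{1+\gamma^2}\big)^{2k+o(k)}.$$
Every real guidance scale is therefore reached in polynomial training time, while the excess training loss tends to zero. This is a Runge phenomenon caused by noise augmentation. Keeping the perturbation on during sampling provably removes it.

## 1 Introduction

Conditional DMs receive a label or prompt through an embedding. They are usually sampled with classifier-free guidance (CFG) [1], which extrapolates from the unconditional denoiser past the conditional one. Chen et al. [2] found that slightly corrupting the conditions during pre-training improves these models. They turned this finding into CEP, which adds fresh noise to the embedding at each training step. In their analysis of linear denoisers, the noise shrinks the generated class means.

CEP changes training only. The noisy embeddings concentrate on a thin shell, and sampling queries the network at the center of that shell. The training loss is almost blind to this point. This raises a question that, to our knowledge, has not been studied: **what does a model trained with CEP compute at the clean embedding?**

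The usual view of input noise as a regularizer [3, 4, 5] suggests a damped version of the right answer, which improves with training. For wide networks we show that both expectations fail. Our findings are as follows.

- **Implicit guidance.** The denoiser at the clean embedding is a guided denoiser. Its scale passes through plateaus $s_0,s_1,\dots$, which do not depend on the data (Theorem 1).
- **Oscillation.** The first plateau always overshoots, and the later ones alternate. If the relative noise exceeds $\frac12\sqrt{2\sqrt2-1}\approx0.676$, they diverge for every admissible kernel (Theorem 2).
- **A sharp threshold.** The exponential rate depends on the kernel only through its radius of convergence. Deep ReLU networks diverge at every positive noise level (Theorem 3).
- **A remedy.** The same network is accurate at all large training times if it is sampled with a perturbed embedding (Theorem 4).

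All results concern the population loss, so none of these effects comes from a finite training set.

## 2 Preliminary

**Denoising Diffusion Models.** There are $m$ equally likely classes, with laws $P_y$ on $\mathbb R^d$. The forward process is $x_t=\alpha_tx+\sigma_t\epsilon$, where $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Let $\epsilon^*_y(x,t)=\mathbb E[\epsilon\mid x_t=x,y]$ be the exact class denoiser, and let $\bar\epsilon=\frac1m\sum_y\epsilon_y^*$.

**Embedding Perturbation.** As in the theory of [2], class $y$ has the one-hot embedding $e_y\in\mathbb R^m$. Training uses
$$c_y=e_y+\frac{\gamma}{\sqrt m}\,\xi,\qquad \xi\sim\mathcal N(0,I_m),$$
and minimizes $\mathbb E|\epsilon-\epsilon(x_t,t,c_y)|^2$. Thus $\gamma>0$ is the typical noise norm relative to the embedding norm. We write $\hat c=c/|c|$ and
$$r=(1+\gamma^2)^{-1/2},$$
which is the limiting cosine between $c_y$ and $e_y$.

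**Denoising Networks.** We add a trainable conditioning network $f$ to the backbone $\bar\epsilon$, in one of two ways.

- *Model A (Gaussian mixture).* Here $P_y=\mathcal N(\mu_y,I)$ as in [2], with $\sum_y\mu_y=0$, and $\epsilon(x,t,c)=\sigma_t(x-\alpha_tf(c))$. This is the exact denoiser of $\mathcal N(f(c),I)$, so that is the law generated from the embedding $c$.
- *Model B (general data).* The $P_y$ are arbitrary laws on a fixed ball, and $\epsilon(x,t,c)=\bar\epsilon(x,t)+f_{x,t}(c)$. Each pair $(x,t)$ with $t>0$ has its own network, so the dependence on $(x,t)$ is unrestricted.

Up to additive and multiplicative constants, both objectives are
$$\sum_{y=1}^m w_y\,\mathbb E|f(c_y)-b_y|^2,\qquad \sum_yb_y=0,\qquad 0<w_-\le w_y\le w_+. \tag{1}$$
In Model A, $w_y=1$ and $b_y=\mu_y$. In Model B at a fixed $(x,t)$, $w_y=p_t(x\mid y)$ and $b_y=\epsilon_y^*-\bar\epsilon$. The bounds $w_\pm$ do not depend on $m$. We write $\|b\|^2=\sum_y|b_y|^2$.

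**Training Dynamics.** An infinitely wide network in the kernel regime [6], started at zero output, follows
$$\partial_\tau f_\tau(c)=-\sum_yw_y\,\mathbb E\big[\mathcal K(c,c_y)(f_\tau(c_y)-b_y)\big],\qquad f_0=0. \tag{2}$$
We consider the kernels
$$\mathcal K(c,c')=|c|^h|c'|^h\,\kappa(\langle\hat c,\hat c'\rangle),\qquad \kappa(u)=\sum_{j\ge0}a_ju^j,\qquad h\in\{0,1\}.$$
The case $h=0$ is a network that normalizes its input. The case $h=1$ is a homogeneous network without normalization. Without perturbation, (2) fits its targets on a time scale of order one.

We assume throughout that $\kappa$ is *admissible*: all $a_j>0$ and $\sum_ja_j<\infty$. We say that $\kappa$ has *radius* $R$ if $a_j^{1/j}\to1/R$. The tangent kernel of a bias-free ReLU network with at least two hidden layers is admissible, with $h=1$ and $R=1$ (Appendix A.1).

## 3 Understanding the Clean Embedding

We start with two baselines. In Model A, $f(e_y)=s\mu_y$ means that the denoiser equals $\bar\epsilon+s(\epsilon_y^*-\bar\epsilon)$. Since $\bar\epsilon$ is the best unconditional denoiser in that model, this is CFG with scale $s$.

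**Proposition 1.** *In Model A, the minimizer of (1) satisfies $f(e_y)=s\mu_y$. Over linear maps, $s=1/(1+\gamma^2)$. Over all continuous maps, $s=(e^{m/\gamma^2}-1)/(e^{m/\gamma^2}+m-1)$.*

The first value is the shrinkage factor of [2, Lemma 4]. The second shows that CEP has an exponentially small effect on the Bayes-optimal denoiser at $e_y$. Both values are below one.

A wide network is instead described by an interpolation problem in one variable. Let $\mathcal H_1$ be the space of real power series $F(\rho)=\sum_jF[j]\rho^j$ with $\|F\|^2=\sum_jF[j]^2/a_j<\infty$. Define
$$g(\rho)=\Big(\frac{2}{\rho+\sqrt{\rho^2+4\gamma^2}}\Big)^h,\qquad s_*=g(1).$$
Note that $g(r)=r^h$, and that $g\equiv1$ when $h=0$. For $k\ge0$, let $F_k$ be the element of least norm in $\mathcal H_1$ such that
$$F(\rho)=O(\rho^{k+2})\ \text{ at }0,\qquad F(\rho)-g(\rho)=O((\rho-r)^{k+1})\ \text{ at }r. \tag{3}$$
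The $k$-th *plateau* is $s_k=F_k(1)$.

**Theorem 1.** *Fix $\kappa,h,\gamma,k,w_\pm$. There are a constant $C$ and a sequence $\varepsilon_m\to0$ such that, for all large $m$, all problems (1) and all $\tau>0$,*
$$\Big(\sum_y|f_\tau(e_y)-s_kb_y|^2\Big)^{1/2}\le C\Big(\sqrt{\frac{m^k}{\tau}}+\sqrt{\frac{\tau}{m^{k+1}}}+\varepsilon_m\Big)\|b\|.$$

The proof is in Appendix A.2. For $m^k\ll\tau\ll m^{k+1}$, the theorem gives
$$\epsilon(x,t,e_y)\approx\bar\epsilon+s_k(\epsilon_y^*-\bar\epsilon)$$
in mean square over the classes. In Model B, this is guidance away from the class-averaged denoiser, whereas ordinary CFG uses the posterior-weighted average.

In Model A, the linear map from the targets to $(f_\tau(e_y))_y$ commutes with permutations of the classes. Hence $f_\tau(e_y)=s_m(\tau)\mu_y$ exactly, for a continuous scalar function $s_m$. The model generates $\mathcal N(s_m(\tau)\mu_y,I)$, and $s_m(\tau)\to s_k$ in the window above.

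The variable $\rho$ in (3) is the cosine between the input and $e_y$. Training inputs of class $y$ have $\rho\approx r$, and those of other classes have $\rho\approx0$. Each additional factor $m$ of training time fits one more derivative at these two points. Sampling then extrapolates the fit to $\rho=1$.

The proof gives two variants. The theorem also holds for the ridge solution with penalty $1/\tau$. For $h=0$, no backbone is needed: uncentered targets with mean $\bar b$ give the limit $\bar b+s_k(b_y-\bar b)$.

## 4 Theoretical Analysis of the Guidance Scale

### 4.1 Direction: Overshoot vs. Undershoot

**Theorem 2.** *For every admissible kernel and every $\gamma>0$, the following hold.*

*(i) The first plateau is*
$$s_0=r^h\,\frac{\sum_{j\ge2}a_jr^j}{\sum_{j\ge2}a_jr^{2j}}>(1+\gamma^2)^{1-h/2}>1.$$

*(ii) If $h=0$, then for every $k\ge0$,*
$$(-1)^k(s_k-1)\ \ge\ \ell_k:=\frac{\int_r^1\rho^{k+1}(\rho-r)^k\,d\rho}{\int_0^r\rho^{k+1}(r-\rho)^k\,d\rho}.$$

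*(iii) Let $s_k^{(h)}$ be the plateau for a given $h$ and the same $\kappa$. For all large $k$, the ratio $(s_k^{(1)}-s_*^{(1)})/(s_k^{(0)}-1)$ lies between two positive constants.*

*In particular, $(-1)^ks_k\to+\infty$ whenever $\gamma>\gamma_\infty:=\frac12\sqrt{2\sqrt2-1}$.*

The proof is in Appendix A.3. The oscillation can be large from the start. For $h=0$ and $\gamma=1$, every admissible kernel has
$$s_0\ge2,\qquad s_1\le8\sqrt2-12<-0.68,\qquad s_2\ge140-96\sqrt2>4.23.$$
For $m\ll\tau\ll m^2$, Model A therefore centers its samples at a *negative* multiple of the requested class mean.

### 4.2 Magnitude: Convergence vs. Divergence

**Theorem 3.** *If $\kappa$ has radius $R\in[1,\infty)$, then for $h\in\{0,1\}$,*
$$\lim_{k\to\infty}|s_k-s_*|^{1/k}=\Lambda(\gamma,R):=\frac{1-r}{R-r}\cdot\frac{\big(\sqrt R+\sqrt{R-r^2}\big)^2}{r^2}.$$

The proof is in Appendix A.4. For $R>1$, both factors decrease in $r$, so $\Lambda$ increases from $0$ to $\infty$ with $\gamma$. There is thus a unique threshold $\gamma_c(R)$. The plateaus converge to $s_*$ below it and diverge above it. As $R\to\infty$, we have $\Lambda\to4(1-r)/r^2$ and $\gamma_c(R)\to\gamma_\infty$. The constant in Theorem 2 is therefore optimal.

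For $R=1$, the rate is $\Lambda=(\gamma+\sqrt{1+\gamma^2})^2$, which exceeds one at every noise level.

**Corollary 1.** *Consider Model A with the tangent kernel of a bias-free ReLU network with at least two hidden layers, with or without input normalization. For every $\gamma>0$ and $s\in\mathbb R$ there is an integer $n$ with the following property. For all large $m$, at some time $\tau\in[m,m^n]$, every clean embedding $e_y$ generates exactly $\mathcal N(s\mu_y,I)$.*

*Proof.* Theorems 2 and 3 give $(-1)^ks_k\to+\infty$. Choose $k\ge1$ with $s$ strictly between $s_k$ and $s_{k+1}$. Apply Theorem 1 at the times $m^{k+1/2}$ and $m^{k+3/2}$, and use the continuity of $s_m$. ∎

## 5 Improving Sampling by Keeping the Perturbation

The oscillation is caused by querying the network away from its training inputs. It can be removed without retraining: draw one $c_y$ for each sample and use it along the whole reverse process.

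**Theorem 4.** *Fix $\kappa,h,\gamma,w_\pm$. For all large $m$ and all $\tau>0$,*
$$\sum_y\mathbb E|f_\tau(c_y)-b_y|^2\le C\Big(\frac1\tau+\frac1m\Big)\|b\|^2.$$
*In Model A, the laws $Q_y$ generated from perturbed embeddings therefore satisfy*
$$\sum_y\mathcal W_2^2(P_y,Q_y)\le C\Big(\frac1\tau+\frac1m\Big)\sum_y|\mu_y|^2.$$

The proof is in Appendix A.2. With clean embeddings, the same sum equals $(s_m(\tau)-1)^2\sum_y|\mu_y|^2$. At the times in Corollary 1, one network thus has relative squared error $O(1/m)$ on perturbed embeddings and any prescribed relative error on clean ones.

## 6 Related Work

**Noisy Conditions in Diffusion Models.** The closest work is Chen et al. [2], from which we take CEP, the one-hot embeddings and the Gaussian mixture. Their denoiser is linear in the embedding, and their theory describes the minimizer of the loss. Embedding noise has also been used to reduce copying [7] and to fine-tune language models [8]. CADS [9] adds annealed noise to conditions at sampling time to increase diversity. Theorem 4 gives a different reason for sampling with noise, which applies when training used it too.

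**Learning with Input Noise.** Bishop [3] related small input noise to Tikhonov regularization. Dao et al. [4] approximated augmented kernel learning by feature averaging and a variance penalty, the first two orders of an expansion. Dhifallah and Lu [5] showed that noise injection in random feature models acts as a weighted ridge penalty in a proportional limit. Tahmassebpur et al. [10] expanded around pure-noise inputs and obtained centroid classifiers. Our analysis holds at every fixed noise level and on every polynomial plateau, which is needed to see the divergence. A related mismatch between noisy training and clean testing is known for dropout with batch normalization [11].

**Plateaus and Interpolation.** Kernel methods on isotropic high-dimensional data learn polynomials one degree at a time [12, 13]. Plateaus of polynomial fits also occur for nearly flat kernels [14], and flat kernel interpolants can show Runge's phenomenon [15]. In our setting the kernel is fixed, and concentration of the noise creates interpolation nodes of growing multiplicity.

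Our proofs use three classical tools. These are spectral filter estimates [16], Jacobi's representation of a least-squares solution as an average over square subsystems [17], and Blaschke products with harmonic measure [18, 19].

## 7 Conclusion and Limitation

In the kernel regime, CEP followed by clean sampling applies guidance whose scale depends on training time. We determined this scale on every polynomial plateau, together with its exponential rate and the threshold for divergence.

The analysis has three limitations. First, the embeddings are fixed and orthonormal, and the network does not learn features. The experiments in [2] use learned embeddings, so their values of $\gamma$ are not directly comparable with ours. Second, $k$ is fixed as $m\to\infty$, and we make no claim about clean sampling at superpolynomial times. Third, we ran no experiments and do not claim that implicit guidance causes the gains reported in [2]. That could be tested by comparing clean and perturbed sampling of the same checkpoint.

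# Appendix

## A Derivations and Proofs

### A.1 Preliminaries

**Function spaces.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(\langle u,u'\rangle)$ on the closed unit *ball* of $\mathbb R^m$. The space $\mathcal H_1$ has kernel $\kappa(\rho\rho')$. The map $F\mapsto F(u_1)$ preserves inner products of kernel sections, so it embeds $\mathcal H_1$ isometrically in $\mathcal H$. Its adjoint is restriction to the segment $\{\rho e_1\}$.

By Cauchy–Schwarz, $\sum_j|F[j]|\le\sqrt{\kappa(1)}\,\|F\|$, and derivatives at points of $(-1,1)$ are bounded functionals on $\mathcal H_1$. The constraints (3) can be met by a polynomial. Hence $F_k$ exists, is unique, and is a linear combination of the representers of the constraint functionals.

**The flow.** Equation (2) acts separately on each output coordinate, so we take $b_y\in\mathbb R$. Let $\mathcal L=\bigoplus_yL^2(c_y)$, and define $A:\mathcal H\to\mathcal L$ by
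$$(A\phi)_y=|c_y|^h\phi(\hat c_y).$$
Let $W$ multiply block $y$ by $w_y$, and regard $b$ as a blockwise constant element of $\mathcal L$. Then $f_\tau(c)=|c|^h\phi_\tau(\hat c)$, where
$$\partial_\tau\phi_\tau=-A^*W(A\phi_\tau-b),\qquad\phi_0=0.$$

**Concentration.** Put $\theta=\gamma/\sqrt m$ and $\rho_y=\langle\hat c_y,e_y\rangle$. Gaussian and chi-square concentration give, for each fixed $p\ge1$ and each $y\ne1$,
$$\mathbb E|\rho_1-r|^p+\mathbb E|\langle\hat c_y,e_1\rangle|^p=O(m^{-p/2}). \tag{4}$$
Deviations of fixed size have probability $e^{-\Omega(m)}$. Every fixed positive or negative moment of $|c_y|$ is bounded for large $m$, since $|c_y|^2\ge\theta^2\sum_{z\ne y}\xi_z^2$.

**ReLU kernels.** Let $\psi(u)=\frac1\pi\big(\sqrt{1-u^2}+u(\pi-\arccos u)\big)$. With $L$ hidden layers, $\kappa=\Theta_L$, where [6, 20]
$$\Sigma_0=\Theta_0=u,\qquad\Sigma_l=\psi(\Sigma_{l-1}),\qquad\Theta_l=\Sigma_l+\Theta_{l-1}\psi'(\Sigma_{l-1}).$$
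Since $\psi''(u)=1/(\pi\sqrt{1-u^2})$, we have $\psi=\frac1\pi+\frac u2+\frac{u^2}{2\pi}+\cdots$. All its coefficients are nonnegative, and that of $u^{2n}$ has order $n^{-5/2}$. Every coefficient of $\psi^2$, even or odd, is therefore at least $c(j+1)^{-5/2}$ at degree $j$.

Coefficientwise, $\Sigma_2\ge\psi^2/(2\pi)$, $\Sigma_{l+1}\ge\Sigma_l/2$ and $\Theta_l\ge\Sigma_l$. Also $\Theta_L(1)=L+1$. For $L\ge2$, the kernel is thus admissible with radius $1$.

**Proof of Proposition 1.** For $f(c)=Vc$, the loss is $\sum_y|Ve_y-\mu_y|^2+\gamma^2\|V\|_F^2$. It is minimized by $Ve_y=\mu_y/(1+\gamma^2)$.

The unrestricted minimizer is the posterior mean of $\mu_y$. The posterior weight of class $z$ at $c$ is proportional to $\exp(m\langle c,e_z\rangle/\gamma^2)$. Evaluate at $c=e_y$ and use $\sum_{z\ne y}\mu_z=-\mu_y$. ∎

### A.2 The Plateaus

We construct a function that nearly fits the targets and is nearly of the form $A^*\lambda$, with control on $\|\lambda\|$. The second property brings the flow close to this function, and the first keeps it there.

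Set $g_m=1$ if $h=0$. If $h=1$, set
$$g_m(\rho_y)=\frac{\mathbb E[\,|c_y|\mid\hat c_y]}{\mathbb E[\,|c_y|^2\mid\hat c_y]}.$$
The right side depends only on $\rho_y$, by rotational symmetry. Let $\chi^y\in\mathcal L$ equal $|c_y|^hg_m(\rho_y)$ in block $y$ and zero elsewhere.

In its block, $\chi^y$ is the orthogonal projection of $1$ onto the functions $|c_y|^hv(\hat c_y)$. Therefore $b'=\sum_yb_y\chi^y$ satisfies
$$A^*Wb=A^*Wb',\qquad\|b-b'\|^2\le\|b\|^2\,\mathbb E\big((r|c_1|)^h-1\big)^2=O(1/m)\|b\|^2. \tag{5}$$
Conditional Cauchy–Schwarz also gives $\mathbb E[|c_y|^{2h}g_m(\rho_y)^2\mid\hat c_y]\le1$.

**Lemma 1.** *On a neighborhood of $r$, the functions $g_m$ and each of their derivatives converge uniformly to those of $g$.*

*Proof.* Let $h=1$. Polar coordinates give $g_m=I_m/I_{m+1}$, where
$$I_p(\rho)=\int_0^\infty n^p\exp\big(-\theta^{-2}(n^2/2-n\rho)\big)\,dn$$
is entire in $\rho$. Integration by parts gives
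$$I_1=\rho I_0+\theta^2,\qquad I_{p+1}=\rho I_p+p\theta^2I_{p-1}\quad(p\ge1).$$

On the complex disc $|\rho-r|<r/4$, we have $\operatorname{Re}\rho>3r/4$ and $\operatorname{Re}\rho^2>r^2/2$. There,
$$I_0=\sqrt{2\pi}\,\theta\,e^{\rho^2/(2\theta^2)}+O(\theta^2),$$
so $|I_0|\to\infty$ uniformly. Put $q_p=I_{p+1}/I_p$. For large $m$, $\operatorname{Re}q_0\ge r/2$. The recursion $q_p=\rho+p\theta^2/q_{p-1}$ then shows that every $q_p$ is holomorphic, with real part at least $r/2$. Hence $|g_m|\le2/r$ on the disc.

For real $\rho$, $q_m$ is the mean of the density proportional to $\exp\big(m[\log n-(n^2/2-n\rho)/\gamma^2]\big)$. By Laplace's method, it tends to the maximizer $(\rho+\sqrt{\rho^2+4\gamma^2})/2=1/g(\rho)$. Vitali's theorem and Cauchy's estimates finish the proof. ∎

Next we recover derivatives from averages over training inputs. Let $C_1=c_1$, and let $C_0=c_Y$ with $Y$ uniform on $\{2,\dots,m\}$. Put
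$$\vartheta_1(v)=\frac{1+v}{\sqrt{(1+v)^2+\gamma^2}},\qquad\vartheta_0(v)=\frac{v}{\sqrt{v^2+1+\gamma^2}}.$$
Then $\vartheta_1(0)=r$, $\vartheta_0(0)=0$, and both first derivatives at $0$ are nonzero. With $\mathrm{He}_j$ the probabilists' Hermite polynomial, define
$$M_{ij}\phi=\theta^{-j}\,\mathbb E[\mathrm{He}_j(\xi_1)\phi(\hat C_i)],\qquad D_{ij}\phi=\frac{d^j}{dv^j}\phi(\vartheta_i(v)e_1)\Big|_{v=0}.$$

**Lemma 2.** *For fixed $i\in\{0,1\}$ and $j\ge0$, $\|M_{ij}-D_{ij}\|_{\mathcal H^*}\to0$.*

*Proof.* We first record a limit. Let $G(v,v',z)$ be bounded and measurable, and smooth near $(0,0,z_0)$. Let $\xi_1,\xi_1'$ be independent standard normals. Let $Z_m$ be independent of them, and suppose it leaves each fixed neighborhood of $z_0$ with probability $e^{-\Omega(m)}$. Then
$$\theta^{-j-j'}\mathbb E\big[\mathrm{He}_j(\xi_1)\mathrm{He}_{j'}(\xi_1')\,G(\theta\xi_1,\theta\xi_1',Z_m)\big]\to\partial_v^j\partial_{v'}^{j'}G(0,0,z_0). \tag{6}$$
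To see this, multiply $G$ by a smooth cutoff that equals one near $(0,0,z_0)$ and is supported where $G$ is smooth. This changes the left side by $e^{-\Omega(m)}$. Gaussian integration by parts and bounded convergence then give (6).

Now $\|M_{ij}-D_{ij}\|^2$ is obtained by applying $M_{ij}\otimes M_{ij}-2M_{ij}\otimes D_{ij}+D_{ij}\otimes D_{ij}$ to $\kappa(\langle u,u'\rangle)$. The last term equals
$$J=\partial_v^j\partial_{v'}^j\,\kappa(\vartheta_i(v)\vartheta_i(v'))\big|_{v=v'=0}.$$

For the first term, write $C_i=(i+\theta\xi_1)e_1+X$ with $X\perp e_1$, and take an independent copy $X'$. Apply (6) to $Z_m=(|X|^2,|X'|^2,\langle X,X'\rangle)$ and
$$G=\kappa\bigg(\frac{(i+v)(i+v')+z_3}{\sqrt{(i+v)^2+z_1}\,\sqrt{(i+v')^2+z_2}}\bigg),$$
extended by zero where the argument is undefined or outside $[-1,1]$. There are three cases.

- If $i=1$, then $z_0=(\gamma^2,\gamma^2,0)$, and the limit is $J$.
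- If $i=0$ and $Y\ne Y'$, then $z_0=(1+\gamma^2,1+\gamma^2,0)$, and the conditional limit is $J$.
- If $i=0$ and $Y=Y'$, then $z_0=(1+\gamma^2,1+\gamma^2,1)$. The conditional limit is finite, and this event has probability $1/(m-1)$.

In each case the argument of $\kappa$ at $(0,0,z_0)$ is $0$ or $r^2$, so $G$ is smooth there. The first term therefore tends to $J$.

For the mixed term, the representer of $D_{ij}$ is $\partial_{v'}^j\kappa(u_1\vartheta_i(v'))|_{v'=0}$. It is smooth in $u_1\in[-1,1]$ because $|\vartheta_i(0)|<1$. By (6) with $j'=0$, applying $M_{ij}$ to it also gives the limit $J$. The three terms cancel. ∎

**Lemma 3.** *Fix $k$. There are $\tilde F_m\to F_k$ in $\mathcal H_1$ with $\tilde F_m(0)=0$, and $\lambda^1\in\mathcal L$, such that $\phi^1(u)=\tilde F_m(u_1)$ satisfies*
$$\|A\phi^1-\chi^1\|^2=O(m^{-k-1}),\qquad\|\lambda^1\|^2=O(m^k),\qquad\|\phi^1-A^*\lambda^1\|\to0.$$
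*Both $\phi^1$ and $\lambda^1$ are invariant under simultaneous permutations of classes and coordinates that fix $1$.*

*Proof.* Let $\tilde F_m$ be the least-norm solution of (3) with $g_m$ in place of $g$. It depends linearly on the derivatives of $g_m$ at $r$ of order at most $k$. Lemma 1 gives $\tilde F_m\to F_k$.

*Fit.* On $[-1,1]$ we have $|\tilde F_m(\rho)|\le C|\rho|^{k+2}$. By (4), the $m-1$ blocks with $y\ne1$ contribute $O(m\cdot m^{-k-2})$ in total.

On a fixed neighborhood of $r$, Lemma 1 and Taylor's theorem give $|\tilde F_m-g_m|\le C|\rho-r|^{k+1}$. This part of block $1$ contributes $O(m^{-k-1})$. The rest of block $1$ contributes $e^{-\Omega(m)}$, because $\tilde F_m$ is uniformly bounded and $\mathbb E[|c_1|^{2h}g_m^2\mid\hat c_1]\le1$.

*Representation.* The functional $\phi\mapsto\langle\phi,F_k(u_1)\rangle$ is a linear combination of derivatives of $\rho\mapsto\phi(\rho e_1)$. Their orders are at most $k$ at $r$, and at most $k+1$ at $0$. Since $\vartheta_i'(0)\ne0$, it is also a combination of the $D_{1j}$ with $j\le k$ and the $D_{0j}$ with $j\le k+1$. The coefficients do not depend on $m$.

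We have $M_{ij}\phi=\langle A\phi,\lambda_{ij}\rangle$ for the following vectors.

- $\lambda_{1j}$ equals $\theta^{-j}\mathrm{He}_j(\xi_1)|c_1|^{-h}$ in block $1$ and zero elsewhere. Its squared norm is $O(m^j)$.
- $\lambda_{0j}$ equals $(m-1)^{-1}\theta^{-j}\mathrm{He}_j(\xi_1)|c_y|^{-h}$ in each block $y\ne1$ and zero in block $1$. Its squared norm is $O(m^{j-1})$.

Let $\lambda^1$ be the same combination of the $\lambda_{ij}$. Then $\|\lambda^1\|^2=O(m^k)$, and Lemma 2 gives $\|F_k(u_1)-A^*\lambda^1\|\to0$. The invariance is clear from the formulas. ∎

**Proof of Theorem 1.**

*Step 1: combining the classes.* Permutations act unitarily on $\mathcal H$ and $\mathcal L$, and they commute with $A$. Suppose $v^1$ is invariant under the permutations fixing $1$, and let $v^y$ be its image under a permutation taking $1$ to $y$. The Gram matrix of the $v^y$ has constant diagonal and constant off-diagonal entries. Since $\sum_yb_y=0$,
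$$\Big\|\sum_yb_yv^y\Big\|^2=\big(\|v^1\|^2-\langle v^1,v^2\rangle\big)\|b\|^2\le2\|v^1\|^2\|b\|^2.$$

Normalize $\|b\|=1$. Put $\phi^\circ=\sum_yb_y\phi^y$, $\lambda=\sum_yb_y\lambda^y$ and $\zeta=b'-A\phi^\circ$. Lemma 3 gives, uniformly in $b$,
$$\|\phi^\circ\|=O(1),\quad\|\zeta\|^2=O(m^{-k-1}),\quad\|\lambda\|^2=O(m^k),\quad\|\phi^\circ-A^*\lambda\|=o(1).$$
Also $\phi^\circ(e_y)=\tilde F_m(1)\,b_y$, and $\tilde F_m(1)\to s_k$.

*Step 2: following the flow.* Let $\tilde A=W^{1/2}A$, $T=\tilde A^*\tilde A$ and $\Gamma(\nu)=(1-e^{-\tau\nu})/\nu$. By (5), $\phi_\tau=\Gamma(T)A^*Wb'$. Hence
$$\Delta:=\phi_\tau-\phi^\circ=-e^{-\tau T}\phi^\circ+\Gamma(T)\tilde A^*W^{1/2}\zeta.$$
For $\nu\ge0$,
$$\sqrt\nu\,e^{-\tau\nu}\le\tau^{-1/2},\qquad\sqrt\nu\,\Gamma(\nu)\le\tau^{1/2},\qquad\nu\Gamma(\nu)\le1.$$
To bound $\|\Delta\|$, write $\phi^\circ=(\phi^\circ-A^*\lambda)+\tilde A^*W^{-1/2}\lambda$. The spectral theorem then gives
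$$\|\Delta\|\le o(1)+C\sqrt{\frac{m^k}\tau}+C\sqrt{\frac\tau{m^{k+1}}},\qquad\|A\Delta\|\le C\big(\tau^{-1/2}+m^{-(k+1)/2}\big). \tag{7}$$

*Step 3: evaluating at clean embeddings.* By (7), it suffices to prove
$$\sum_y\Delta(e_y)^2\le C\big(\|\Delta\|^2+\|A\Delta\|^2\big). \tag{8}$$
The functionals $\Delta\mapsto\Delta(e_y)-\Delta(0)$ have orthogonal representers, each of squared norm $\kappa(1)-a_0$. Thus
$$\sum_y(\Delta(e_y)-\Delta(0))^2\le\kappa(1)\|\Delta\|^2.$$

To bound $\Delta(0)$, let $U,U'$ be independent copies of $\hat c_y$, with $y$ uniform over all classes. Sign and permutation symmetry give $|\mathbb EU|^2\le1/m$ and $\mathbb EUU^\top=I/m$. The functional $\Delta\mapsto\mathbb E\Delta(U)-\Delta(0)$ therefore has squared norm
$$\mathbb E\kappa(\langle U,U'\rangle)-a_0\le a_1|\mathbb EU|^2+\kappa(1)\,\mathbb E\langle U,U'\rangle^2=O(1/m).$$
By Cauchy–Schwarz, $|\mathbb E\Delta(U)|^2\le\mathbb E|c_1|^{-2h}\,\|A\Delta\|^2/m$. So $m\Delta(0)^2\le C(\|\Delta\|^2+\|A\Delta\|^2)$, which proves (8). ∎

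For the ridge variant, replace $e^{-\tau\nu}$ by $(1+\tau\nu)^{-1}$. The same spectral bounds hold. For uncentered targets with $h=0$, build $\phi^\circ$ from $b-\bar b$ and add the constant function $\bar b$. This function fits the mean exactly and has norm $O(\|b\|/\sqrt m)$, which is absorbed in the $o(1)$ term.

**Proof of Theorem 4.** Take $k=0$ above, and write $A\phi_\tau-b=A\Delta-\zeta+(b'-b)$. The first claim follows from (5), (7) and the bound on $\zeta$. For the second, couple $\mu_y+Z$ with $f_\tau(c_y)+Z$, where $Z\sim\mathcal N(0,I)$ is independent of $c_y$. ∎

### A.3 The Direction of the Error

Let $N=\{k+2,k+3,\dots\}$. For $F=\sum_{j\in N}F[j]\rho^j$, the conditions at $r$ in (3) form a linear system $VF=\eta$, where
$$V_{ij}=j^ir^j,\qquad\eta_i=(\rho\partial_\rho)^ig(r),\qquad0\le i\le k.$$
For $S\subset N$ with $|S|=k+1$, the submatrix $V_S$ is invertible by the Vandermonde formula. Let $F_S$ be the unique solution that uses only exponents in $S$.

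**Lemma 4** (Jacobi's representation). *Let $p_S$ be the probability distribution proportional to $(\det V_S)^2\prod_{j\in S}a_j$. Then $F_k(\rho)=\sum_Sp_SF_S(\rho)$ for $\rho\in[0,1]$. The weights do not depend on $h$.*

*Proof.* Let $D=\operatorname{diag}(a_j)_{j\in N}$ and $v=(\rho^j)_{j\in N}$. The least-norm solution satisfies
$$F_k(\rho)=\eta^\top(VDV^\top)^{-1}VDv.$$
Let $V^{(i)}$ be $V$ with row $i$ replaced by $v^\top$. By Cramer's rule and Cauchy–Binet,
$$\big[(VDV^\top)^{-1}VDv\big]_i=\frac{\det(VDV^{(i)\top})}{\det(VDV^\top)}=\sum_Sp_S\frac{\det V_S^{(i)}}{\det V_S}=\sum_Sp_S\big[V_S^{-\top}v_S\big]_i.$$
The sums converge absolutely, since all rows lie in $\ell^2(a)$. Multiply by $\eta_i$ and sum over $i$. ∎

Put $L=\log(1/r)$ and $\hat g(x)=g(re^x)$. Let $\Psi_S$ be the convolution of the functions $je^{jx}\mathbf 1_{x\ge0}$ over $j\in S$. It is nonnegative, nondecreasing in $x$, and nondecreasing in each element of $S$. Define the differential operator $\Pi_S=\prod_{j\in S}(1-\partial_x/j)$.

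**Lemma 5.** *For $x\in[0,L]$,*
$$(-1)^k\big(F_S(re^x)-\hat g(x)\big)=\int_0^x\Psi_S(x-x')\,\Pi_S\hat g(x')\,dx'. \tag{9}$$
*Uniformly in $S$ and $x\in[0,L]$, we also have $g(1)-O(1/k)\le\Pi_S\hat g(x)\le g(r/2)+O(1/k)$.*

*Proof.* The function $u(x)=\hat g(x)-F_S(re^x)$ and its first $k$ derivatives vanish at $0$. It solves
$$\prod_{j\in S}(\partial_x-j)\,u=(-1)^{k+1}\Big(\prod_{j\in S}j\Big)\Pi_S\hat g.$$
Inverting the first-order factors one at a time gives (9).

The second claim is trivial for $h=0$. For $h=1$, $\hat g$ is holomorphic on the strip $|\operatorname{Im}x|<\pi/2$. Cauchy's estimate with radius $1$ gives $|\hat g^{(n)}(x)|\le Mn!$ on $[0,L]$.

Let $\sigma=\sum_{j\in S}1/j$. Then $\sigma\le\sum_{j=k+2}^{2k+2}1/j\le\log2<1$. Let $E_n$ be the $n$-th elementary symmetric polynomial in the numbers $1/j$, $j\in S$. Counting tuples with a repeated index gives
$$0\le\sigma^n-n!E_n\le\binom n2\frac{\sigma^{n-1}}{k+2}.$$
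Compare $\Pi_S\hat g=\sum_n(-1)^nE_n\hat g^{(n)}$ with the Taylor series of $\hat g(x-\sigma)$. This yields
$$|\Pi_S\hat g(x)-\hat g(x-\sigma)|\le\frac M{k+2}\sum_{n\ge2}\binom n2(\log2)^{n-1}=O(1/k).$$
Finally, $re^{x-\sigma}\in[r/2,1]$, and $g$ is positive and decreasing there. ∎

**Proof of Theorem 2.**

(i) For $k=0$, the least-norm solution is
$$F_0(\rho)=g(r)\,\frac{\sum_{j\ge2}a_jr^j\rho^j}{\sum_{j\ge2}a_jr^{2j}}.$$
The bound follows from $r^j\ge r^{-2}r^{2j}$, which is strict for $j>2$.

(ii) For $h=0$, Lemmas 4 and 5 give
$$(-1)^k\big(F_k(re^x)-1\big)=\sum_Sp_S\int_0^x\Psi_S(x')\,dx'. \tag{10}$$
The integral is smallest for $S_0=\{k+2,\dots,2k+2\}$. The polynomial $F_{S_0}'$ has degree at most $2k+1$, with zeros of order $k+1$ at $0$ and $k$ at $r$. It is therefore a multiple of $\rho^{k+1}(r-\rho)^k$. The condition $F_{S_0}(r)=1$ fixes the multiple and gives $(-1)^k(F_{S_0}(1)-1)=\ell_k$.

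(iii) Average (9) at $x=L$ with the weights $p_S$. Apply the two-sided bound of Lemma 5, and compare with (10).

Finally, $\ell_k^{1/k}\to4(1-r)/r^2$. This exceeds one exactly when $r<2\sqrt2-2$, that is, when $\gamma>\gamma_\infty$. ∎

### A.4 The Exponential Rate

**Proof of Theorem 3.** By Theorem 2(iii), it suffices to treat $h=0$. For $Q>r^2$, define
$$B_Q(z)=\frac{z(z-r)}{Q-rz}.$$
This function is holomorphic on $|z|\le\sqrt Q$ and has modulus one on the boundary circle. It is negative on $(0,r)$, and positive and increasing on $(r,\sqrt Q]$. Its critical point in $(0,r)$ solves $rz^2-2Qz+rQ=0$. Substitution gives
$$\beta(Q):=\max_{[0,r]}|B_Q|=\frac{r^2}{\big(\sqrt Q+\sqrt{Q-r^2}\big)^2}<1.$$
The claimed limit is $\Lambda=B_R(1)/\beta(R)$.

*Step 1: the norm.* For $Q>R$, the function
$$\Phi(z)=\int_0^zB_Q^{k+1}\Big/\int_0^rB_Q^{k+1}$$
satisfies (3). The $k$-th root of the modulus of its denominator tends to $\beta(Q)$. Its numerator is bounded by $\sqrt Q$ on $|z|\le\sqrt Q$. Cauchy's estimates give
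$$\|\Phi\|^2\le\max_{|z|\le\sqrt Q}|\Phi|^2\,\sum_j\frac{Q^{-j}}{a_j},$$
and the series converges because $Q>R$. Since $\|F_k\|\le\|\Phi\|$, letting $Q\downarrow R$ yields
$$\limsup_k\|F_k\|^{1/k}\le1/\beta(R). \tag{11}$$

*Step 2: removing the zeros.* Let $r^2<Q<R$. By Cauchy–Schwarz, $|F_k'|\le M_k:=C_Q\|F_k\|$ on $|z|\le\sqrt Q$. The derivative $F_k'$ vanishes to order at least $k$ at both $0$ and $r$. Hence $G_k=F_k'/B_Q^k$ is holomorphic on this disc, and the maximum principle gives $|G_k|\le M_k$.

*Step 3: the upper bound.* If $R>1$, take $Q\in(1,R)$. Then
$$|s_k-1|\le\int_r^1|F_k'|\le M_kB_Q(1)^k.$$
Apply (11) and let $Q\uparrow R$. If $R=1$, use $|s_k-1|\le1+\sqrt{\kappa(1)}\|F_k\|$ and $B_1(1)=1$. In both cases, $\limsup_k|s_k-1|^{1/k}\le\Lambda$.

*Step 4: the lower bound.* Fix $r<x_0<x_1<x_2<1$, and put $I=[x_0,x_1]$. Take $Q\in(x_2^2,R)$. Since $\int_0^rF_k'=1$,
$$\max_{[0,r]}|G_k|\ge\beta(Q)^{-k}.$$

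Let $\omega(z)$ be the harmonic measure of $I$ in the slit disc $\{|z|<x_2\}\setminus I$. Put $\omega_0=\min_{[0,r]}\omega\in(0,1)$, which depends on neither $k$ nor $Q$. Let $N_k=\max_I|G_k|$, so that $N_k\le M_k$. The two-constants theorem [19], which is the maximum principle for $\log|G_k|$, states that $|G_k(z)|\le N_k^{\omega(z)}M_k^{1-\omega(z)}$. Therefore
$$\beta(Q)^{-k}\le N_k^{\omega_0}M_k^{1-\omega_0}.$$
Together with (11), this gives
$$\liminf_kN_k^{1/k}\ge\beta(Q)^{-1/\omega_0}\,\beta(R)^{1/\omega_0-1}. \tag{12}$$

It remains to pass from $I$ to the point $1$. Each $\Psi_S$ is nonnegative and nondecreasing. So the left side of (10) is a nonnegative, nondecreasing and convex function of $x\in[0,L]$. Its tangent line at $x=\log(\rho/r)$ gives
$$|s_k-1|\ge\rho\log(1/\rho)\,|F_k'(\rho)|\qquad(r<\rho<1).$$
Hence $|s_k-1|\ge c_I\,B_Q(x_0)^kN_k$, with $c_I>0$ independent of $k$. Take $k$-th roots, apply (12), and let $Q\uparrow R$. This gives
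$$\liminf_k|s_k-1|^{1/k}\ge B_R(x_0)/\beta(R).$$
Letting $x_0\uparrow1$ completes the proof. ∎
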